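# Epidemic dynamics after behavioral synchronization on complex networks: one pinning controller versus two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what an SIS epidemic can do after the behaviors coupled to it have synchronized. We use the pinning model of Yang, Xu, Feng and Fu, with scalar behaviors and zero local dynamics. Its contact inhibition depends on the direction of the synchronization error, and this direction survives when the error tends to zero.

Suppose first that one node is pinned, the initial errors have one sign, and the infection rate $\lambda$ is above the epidemic threshold. If the inhibition strength $\alpha$ satisfies $\alpha\sqrt{1+\lambda}\le c_0(1-\alpha)^2\lambda$, with $c_0$ an absolute constant, then the epidemic converges to a unique endemic state on every connected graph and at every gain.

With two pinned nodes, every smooth flow on a closed manifold, multiplied by a fast rotation, occurs on an attracting manifold, up to time scaling and an arbitrarily small $C^1$ error. This holds for all $\alpha\in(0,1)$ and $\lambda>0$, on suitable unweighted graphs that synchronize exponentially. More controllers remove the rotation. In particular, the epidemic can be chaotic on a synchronized network, so the global stability previously asserted for this model fails.

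## 1. Introduction

Epidemic spreading and synchronization are among the most studied processes on networks, and each has a simple classical theory. Above its threshold, the quenched mean-field SIS model has one endemic equilibrium, which attracts all nonzero solutions [1]. A connected network with strong enough coupling can be pinned to a target by a single controller [2].

The two processes interact when people respond to a disease collectively. In [3], an epidemic was coupled to adaptive synchronization, and in [4] such models were treated by quenched mean-field theory. In [5], communities were included. The inhibition factor there tends to a constant as the error vanishes, so the epidemic becomes asymptotically classical.

In [6], Yang, Xu, Feng and Fu introduced pinning controllers whose gains are proportional to the infection probabilities. They also let the inhibition at a node depend on its *share* of the total squared error. Theorem 3 of [6] asserts that the endemic equilibrium is globally asymptotically stable whenever $(1-\alpha)\lambda r(A)>1$, where $r(A)$ is the spectral radius of the graph.

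However, the shares sum to one no matter how small the error is, so synchronization never switches this feedback off. This raises a question: *what can the epidemic do on a network that has already synchronized, and how does the answer depend on the number of controllers?*

Complicated dynamics are known in other coupled epidemic models. Chaos was found numerically under behavioral feedback with seasonal forcing [7], and multistability was obtained from suitably chosen nonlinear responses [8]. Approximation of arbitrary dynamics was proved for Lotka–Volterra systems [9] and replicator equations [10], where a whole matrix of real coefficients may be chosen. In our problem the equations are autonomous, the nonlinearity is fixed, and both processes share one unweighted graph. With two controllers, only two real numbers can be tuned. We know of no earlier result of either of the following kinds for this model.

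The first contribution is a convergence theorem for one controller and one-signed errors (Theorem 1). Above the epidemic threshold, its hypothesis involves only $\alpha$ and $\lambda$. It rests on a bound, independent of the network size, for the response of the error shares to a time-varying gain. Static eigenvector bounds for grounded Laplacians can be found in [11].

The second contribution is that two controllers approximately realize every flow, multiplied by a rotation (Theorem 2). The realization strategy follows Poláčik [12] and Kozlov and Vakulenko [9]. Quadratization by fast variables and separation of inputs by frequency are classical devices. Prescribing a small matrix through weakly coupled wells is familiar from [13, 14]. The new part is to achieve all of this with one simple graph and two gains.

Section 2 gives the model and the tools, and Section 3 proves the theorems. Section 4 contains examples, and Section 5 concludes.

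**Notations.** $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the usual vector norms. Squares, logarithms and inequalities of vectors are taken entrywise. Inequalities between symmetric matrices refer to quadratic forms. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_j$ for the $j$-th unit vector, and $E_j=\mathbf 1_j\mathbf 1_j^T$.

## 2. Models and Preliminaries

### 2.1. Mathematical models

Let $A$ and $L$ be the adjacency and Laplacian matrices of a connected simple graph with $N\ge2$ nodes.

**A. Pinned behavioral network.** Under the first control strategy of [6], the behaviors satisfy
$$\dot x_i=f(x_i)-\sum_jl_{ij}x_j-d_i\rho_i(x_i-s),\qquad \dot s=f(s).$$
Here $\rho_i\in[0,1]$ is the infection probability of node $i$, and $d_i\ge0$. Node $i$ carries a *controller* if $d_i>0$. We take scalar states and $f=0$, so that no complexity is inherited from the individuals.

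**B. Coupled SIS model.** Put $e_i=x_i-s$. For $\lambda>0$ and $\alpha\in(0,1)$, the model of [6] becomes
$$\dot e=-\big(L+\operatorname{diag}(d_i\rho_i)\big)e,\tag{1}$$
$$\dot\rho_i=-\rho_i+\lambda(1-\alpha w_i\rho_i)(1-\rho_i)(A\rho)_i,\qquad w_i=e_i^2/|e|^2.\tag{2}$$
We always assume $e(0)\ne0$ and $\rho(0)\neq0$.

**C. Directional system.** Equation (1) is linear in $e$, so the pair $(e/|e|,\rho)$ obeys a smooth autonomous equation. We call it the *directional system*.

**Remark 1.** An affine $f(x)=ax+b$ multiplies $e(t)$ by $\mathrm e^{at}$ and leaves the directional system unchanged.

### 2.2. Preliminaries

**Definition 1.** A closed invariant $C^1$ manifold $\mathcal M$ of a flow $\Psi$ is *normally attracting* if the following holds for some $T>0$ at every point of $\mathcal M$. The map induced by $D\Psi_T$ on the normal quotient has norm less than $1$, and less than the smallest singular value of $D\Psi_T|_{T\mathcal M}$.

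**Definition 2.** Let $F$ be a smooth vector field on a closed Riemannian manifold $K$, and let $\varepsilon>0$. A $C^1$ vector field $G$ *realizes* $(K,F,\varepsilon)$ on $\mathcal M$ if:

- $\mathcal M$ is normally attracting for $G$;
- some smooth map $\pi$, defined near $\mathcal M$, restricts to a diffeomorphism $\mathcal M\to K$;
- $\|\tau\pi_*(G|_{\mathcal M})-F\|_{C^1}<\varepsilon$ for some constant $\tau>0$.

**Lemma 1** ([15, 16, 17]).

(i) *A normally attracting manifold of a flow or diffeomorphism persists under $C^1$-small perturbations. It varies continuously in $C^1$ and remains the maximal invariant set of a fixed neighborhood. Hence realization is a $C^1$-open property.*

(ii) *Let $\dot x=f(x,y,\delta)$, $\delta\dot y=g(x,y,\delta)$ be smooth. Suppose that $g(x,h(x),0)=0$ for a smooth $h$, with $D_yg$ Hurwitz there. If $f(x,h(x),0)$ realizes $(K,F,\varepsilon)$, so does the full system for small $\delta>0$. Its manifold converges in $C^1$ to the lift of the original one.*

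In (ii), Fenichel's slow manifold is $C^1$-close to the graph of $h$ and attracts at a rate of order $1/\delta$, and one applies (i) inside it. We also need a version whose constants do not depend on the dimension.

**Lemma 2.** *Let $\dot z=f(z,y)$, $\dot y=g(z,y)$ be smooth, with $z$ on a unit sphere and $\|y\|\le r$ in a finite-dimensional normed space. Suppose that $D_yg$ has logarithmic norm at most $-\gamma$, and that*
$$\|g(z,0)\|<\gamma r,\qquad \|D_zf\|,\ \|D_yf\|,\ \|D_zg\|\le\delta\le\gamma/8 .$$
*Then there is an invariant $C^1$ graph $y=h(z)$ with $\|h\|\le r$ and $\|Dh\|\le2\delta/\gamma$. A normally attracting manifold of the flow on this graph is normally attracting for the full system.*

*Proof.* The domain is positively invariant, since $D^+\|y\|\le-\gamma\|y\|+\|g(z,0)\|$. Put $b=2\delta/\gamma\le1/4$. For a variation with $\|y'\|=b|z'|\neq0$,
$$D^+\|y'\|\le-\delta|z'|<-b(1+b)\delta|z'|\le b\tfrac{d}{dt}|z'| .$$
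Thus the cone $\|y'\|\le b|z'|$ is invariant, and the flow preserves the class of $b$-Lipschitz graphs. Vertical separation from such a graph decays at rate at least $\gamma-\delta$. Within the cone, $|z'|$ changes at rate at most $2\delta<\gamma-\delta$. The graph transform and the $C^1$ section theorem [16] therefore give $h$, and the same comparison of rates gives the last assertion. ∎

## 3. Main Results

### 3.1. The epidemic system with frozen error shares

**Lemma 3.** *Let $\lambda r(A)>1$. For constant $w\in[0,1]^N$, equation (2) has a unique nonzero equilibrium $\mathcal R(w)\in(0,1)^N$. It is smooth and nonincreasing in $w$. If a time-dependent $w(t)$ approaches a box $[w^-,w^+]\subset[0,1]^N$, then*
$$\mathcal R(w^+)\le\liminf\rho(t)\le\limsup\rho(t)\le\mathcal R(w^-).\tag{3}$$
*Write $\rho=\mathcal R(w)$, and let $\xi$ be the derivative of $\log\mathcal R$ in a direction $w'$. Then*
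$$(1+\kappa_i)\xi_i=\sum_lP_{il}\xi_l-\beta_iw_i',\tag{4}$$
*where*
$$P_{il}=\frac{a_{il}\rho_l}{(A\rho)_i},\qquad \beta_i=\frac{\alpha\rho_i}{1-\alpha w_i\rho_i},\qquad \kappa_i=\frac{\rho_i}{1-\rho_i}+w_i\beta_i .$$
*Moreover,*
$$\|\xi\|_\infty\le\alpha\|w'\|_\infty,\qquad 1-\rho_i\le\frac{1+\lambda}{(1-\alpha)^2\lambda^2\deg i}.\tag{5}$$

*Proof.* We use the usual monotonicity argument for the model of [1]. System (2) is cooperative and nonincreasing in $w$, and nonzero solutions become positive. The vector $\mathbf 1$ is a supersolution, and small multiples of the Perron vector of $A$ are subsolutions.

Suppose that $\rho,\tilde\rho$ are positive equilibria and that $\min_l\rho_l/\tilde\rho_l<1$ is attained at $i$. Then $(A\rho)_i/\rho_i\ge(A\tilde\rho)_i/\tilde\rho_i$. This contradicts the $i$-th equilibrium equation, because $(1-\alpha w_ix)(1-x)$ is strictly decreasing. Uniqueness and global attraction follow.

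Logarithmic differentiation of the equilibrium equation gives (4). Since $P$ is stochastic and $\kappa_i>0$, this linear system is invertible, so $\mathcal R$ is smooth. Comparison then gives monotonicity and (3). The maximum principle and $\beta_i\le\alpha\kappa_i$ give the first bound in (5).

Put $\tilde\lambda=(1-\alpha)\lambda$. Each neighbor $l$ of $i$ satisfies $\rho_l\ge\tilde\lambda\rho_i/(1+\tilde\lambda)$. Inserting this in $\rho_i\ge\tilde\lambda(1-\rho_i)(A\rho)_i$ gives the second bound. ∎

### 3.2. The epidemic on the controlled network

#### A. One controller

Let $k$ be a node of degree $D$. Let $\mu_u$ be the least eigenvalue of $H_u=L+uE_k$, and $\psi_u$ its positive unit eigenvector. In this part, $C$ denotes absolute constants.

**Lemma 4.** *Let $0<u_-\le u_+\le2u_-$ and $\Delta=\log(u_+/u_-)$. Let $e(t)>0$ solve $\dot e=-H_{u(t)}e$, where $u$ is continuous and lies in $[u_-,u_+]$ for large $t$. Then*
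$$\limsup_{t\to\infty}\|w(t)-\psi_{u_+}^2\|_\infty\le C\sqrt D\,\Delta .$$

*Proof.* Subscripts $\pm$ refer to $u_\pm$. Let $L_k$ be $L$ with row and column $k$ deleted, and let $\nu$ be its least eigenvalue. Then $\mu_u<\nu\le D/(N-1)\le1$. By interlacing, all other eigenvalues of $H_u$ are at least $\nu$.

*Step 1: static estimates.* Sum $|x_i^2-x_j^2|$ along a path from the smallest to the largest entry of $x^2$. Cauchy–Schwarz gives
$$\|x\|_\infty^2\le|x|^2/N+2|x|\sqrt{x^TLx}.\tag{6}$$
Write $\psi=\psi_u$, $\mu=\mu_u$ and $\omega_u^2=1/N+\sqrt\mu\le 3/2$. By (6), $\|\psi\|_\infty\le\sqrt2\,\omega_u$. Also,
$$\mu\sum_{i\ne k}\psi_i=\sum_{j\sim k}(\psi_j-\psi_k)\le\sqrt{D\mu}.$$
Hence $\|\psi\|_1\le\min(\sqrt N,1+\sqrt{D/\mu})$, and so $\omega_u^2\|\psi\|_1\le3\sqrt D$. Put $\omega=\omega_{u_+}$. Since $\mu_u\ge\mu_+/2$ on $[u_-,u_+]$, on this interval
$$\|\psi\|_1\|\psi\|_\infty\le S:=6\sqrt D/\omega .$$

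Let $h=(\psi_i/\psi_k)_{i\ne k}$ and $G=(L_k-\mu)^{-1}$, which has nonnegative entries. From $(L_k-\mu)h=L_k\mathbf 1$ we get
$$G\mathbf 1=(h-\mathbf 1)/\mu,\qquad \partial_uh=(\partial_u\mu)Gh.$$
The first identity gives $Gh\le\|\psi\|_\infty h/(\mu\psi_k)$. Summing the eigenvalue equation gives $u\psi_k=\mu\|\psi\|_1$, so $u\partial_u\mu=u\psi_k^2=\mu\psi_k\|\psi\|_1$. Consequently
$$0\le u\partial_uh=(u\partial_u\mu)Gh\le Sh .$$
As $h>0$ and $G$ has spectral radius $1/(\nu-\mu)$, this also gives $u\partial_u\mu\le S(\nu-\mu)$. Put $\sigma=S\Delta$ and $g=\nu-\mu_+$. Integration in $\log u$ yields
$$\mathrm e^{-\sigma}\psi_+\le\psi_-\le\mathrm e^{\sigma}\psi_+,\qquad \nu-\mu_-\le\mathrm e^\sigma g.\tag{7}$$

*Step 2: overlap with $\psi_+$.* For large $t$,
$$\tfrac d{dt}\psi_+^Te\ge-\mu_+\psi_+^Te,\qquad \tfrac12\tfrac d{dt}|e|^2\le-\nu|e|^2+(\nu-\mu_-)(\psi_-^Te)^2 .$$
By (7), the ratio $X=|e|^2/(\psi_+^Te)^2$ satisfies $\frac12\dot X\le g(\mathrm e^{3\sigma}-X)$. Thus $X\le\mathrm e^{3\sigma+2}$ eventually.

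*Step 3: no node has a large share.* Fix a large $t$, and put $\mathcal D(s)=\log(|e(t-s)|/|e(t)|)$ for $0\le s\le1/\mu_+$. Step 2 gives $\mathcal D(1/\mu_+)\le2+2\sigma$.

Let $x=e(t-s)/|e(t-s)|$. The comparison $e(t)\ge\mathrm e^{-sH_+}e(t-s)$ and Jensen's inequality give
$$\mathcal D(s)\le s\,x^TH_+x\le2s\,x^TH_{u(t-s)}x=2s\mathcal D'(s).$$
So $\mathcal D(s)/\sqrt s$ is nondecreasing, and $\mathcal D(T)\le1$ for $T=\mu_+^{-1}(2+2\sigma)^{-2}$. Now $e(t)\le\mathrm e^{-TL}e(t-T)$. Applying (6) to the right-hand side gives
$$\|w(t)\|_\infty\le\mathrm e^2(1/N+T^{-1/2})\le C(1+\sigma)\omega^2.\tag{8}$$
Since $\omega\sigma=6\sqrt D\Delta$, this proves the lemma when $\sigma\ge1$.

*Step 4: the case $\sigma<1$.* Now let $x=e(t)/|e(t)|$, $y(t)=|x-\psi_+|$, $a=\psi_+^Tx$ and $T=5/g$. By Step 2, $a\ge1/13$ for large $t$. Comparison gives $v_+\le v\le v_-$, where
$$v=\mathrm e^{\mu_+T}\frac{e(t+T)}{|e(t)|},\qquad v_\pm=\mathrm e^{-T(H_\pm-\mu_+)}x .$$
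By (7), both $|\psi_--\psi_+|$ and $(\mu_+-\mu_-)T$ are at most $C\sigma$. The spectral decompositions of $H_\pm$ therefore give $|v_\pm-a\psi_+|\le\mathrm e^{-5}y(t)+C\sigma$. Hence
$$y(t+T)\le\frac2a|v-a\psi_+|\le52\,\mathrm e^{-5}y(t)+C\sigma\le\tfrac12y(t)+C\sigma .$$
So $\limsup y\le C\sigma$. Finally, by (8),
$$\|w-\psi_+^2\|_\infty\le(\|x\|_\infty+\|\psi_+\|_\infty)\,y\le C\omega y,$$
and $\omega\sigma=6\sqrt D\Delta$ finishes the proof. ∎

A high degree thus allows a stronger response to the gain. It also saturates the infection at $k$, and the two effects cancel.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Suppose that exactly one node carries a controller, of any gain, that $\lambda r(A)>1$, and that*
$$\Theta:=\frac{\alpha\sqrt{1+\lambda}}{(1-\alpha)^2\lambda}\le c_0.\tag{9}$$
*Then there is a pair $(\psi^*,\rho^*)$ of positive vectors such that every solution of (1)–(2) with $e(0)\ge0$ satisfies $e/|e|\to\psi^*$ and $\rho\to\rho^*$. Moreover, $e\to0$ exponentially.*

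*Proof.* Let $k$ be the controlled node. We have $1+\kappa_k\ge1/(1-\rho_k)$ and $1-\rho_k\le\sqrt{1-\rho_k}$. So (4) and (5) give
$$|\xi_k|\le\frac{2\alpha}{1-\alpha}(1-\rho_k)\|w'\|_\infty\le\frac{2\Theta}{\sqrt D}\|w'\|_\infty.\tag{10}$$

Let $u_-$ be the infimum of $\liminf d_k\rho_k(t)$ over all solutions with $e(0)\ge0$. Let $u_+$ be the supremum of the corresponding upper limits. By (3),
$$d_k\mathcal R_k(\mathbf 1)\le u_-\le u_+\le d_k\mathcal R_k(0).$$
So (10) gives $\Delta=\log(u_+/u_-)\le2\Theta$, which is less than $\log2$ if $c_0$ is small.

These solutions have $e(t)>0$ for $t>0$. Apply Lemma 4 to intervals shrinking to $[u_-,u_+]$. For every such solution, $w(t)$ approaches one common box of side at most $2C\sqrt D\Delta$. Then (3) and (10) give $\Delta\le4C\Theta\Delta$. If $4Cc_0<1$, it follows that $u_-=u_+=:u$.

The common box is now the single point $\psi_u^2$. Hence $e/|e|\to\psi_u$ and $\rho\to\mathcal R(\psi_u^2)$, and the decay rate of $|e|$ tends to $\mu_u>0$. ∎

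**Remark 2.** Condition (9) holds for any $\lambda$ when $\alpha$ is small, and for any $\alpha$ when $\lambda$ is large. The case $e(0)\le0$ follows by symmetry.

#### B. Two controllers

**Theorem 2.** *Let $\alpha\in(0,1)$, $\lambda>0$ and $\varepsilon>0$, and let $F$ be a smooth vector field on a closed manifold $K$.*

(i) *There are $\Omega>\varepsilon$ and a connected simple graph with exactly two controllers whose directional system realizes $(K\times S^1,(F,\Omega),\varepsilon)$.*

(ii) *There is a connected simple graph whose directional system realizes $(K,F,\varepsilon)$, with a number of controllers that depends only on $(K,F,\varepsilon)$.*

*In both cases the following also hold.*

- *$(1-\alpha)\lambda r(A)>1$, and every solution synchronizes, with $|e(t)|=O(\mathrm e^{-2t/5})$.*
- *The realizing manifold $\mathcal M$ lies in $\{e>0\}$.*
- *The projection $(e/|e|,\rho)\mapsto\rho$ embeds $\mathcal M$, so all of its dynamics is visible in the epidemic.*

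*Proof.* Steps 1–3 reduce the problem to one family of equations on a sphere. Steps 4–7 build a network for any member of that family. Each parameter is fixed before the next is chosen.

**Step 1: a quadratic field.** Embed $K$ in a Euclidean space and extend $F$ with strong normal contraction. By Lemma 1(i), a polynomial $C^1$ approximation realizes $(K,F,\varepsilon)$.

For every monomial $x^\beta=x_ix^{\beta-\mathbf 1_i}$ of degree between $2$ and the degree of this field, introduce a variable $y_\beta$ with
$$\delta\dot y_\beta=x_iy_{\beta-\mathbf 1_i}-y_\beta,\qquad y_{\mathbf 1_i}:=x_i,$$
and replace $x^\beta$ by $y_\beta$ in the field. The fast Jacobian is triangular with diagonal $-1$. By Lemma 1(ii), a field $Q$ of degree at most two on some $\mathbb R^m$ realizes $(K,F,\varepsilon)$, with $\tau=1$.

**Step 2: one scalar feedback.** This step is needed only for (i). We give every variable its own carrier frequency.

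Put $n_j=4^j$ for $0\le j\le m$, and take a large $a>0$. With $x_0=1$, write
$$Q_l(x)+ax_l=\sum_{0\le i\le j\le m}c_{lij}x_ix_j .$$
Consider the complex quadratic system
$$\dot X_0=a(X_0-\bar X_0Y_{00}),\qquad \dot X_l=-aX_l+\sum_{i\le j}c_{lij}R_{n_l+n_i+n_j}\bar Y_{ij}\quad(1\le l\le m),$$
$$\delta\dot Y_{ij}=X_iX_j-Y_{ij},\qquad \delta\dot R_3=X_0Y_{00}-R_3,\qquad \delta\dot R_n=R_3R_{n-3}-R_n,$$
where $n=6,9,\dots,3n_m$. Give $X_j$, $Y_{ij}$ and $R_n$ the weights $n_j$, $n_i+n_j$ and $n$. The three families have residues $1$, $2$ and $0$ modulo $3$, and all weights are distinct.

Index the variables by their weights and write the system as $\dot Z_n=G_n(Z)$. It commutes with the rotations $\mathcal T_\phi:Z_n\mapsto\mathrm e^{\mathrm in\phi}Z_n$.

In the reduced system $\delta=0$, put $X_0=r\mathrm e^{\mathrm i\phi}$ and $X_l=x_l\mathrm e^{\mathrm in_l\phi}$. Then $\dot\phi=0$ and $\dot r=ar(1-r^2)$. On $r=1$,
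$$\dot x=Q(\bar x)+a(\bar x-x).$$
The set $\{r=1,\ x\text{ real}\}$ is invariant and carries the field $(Q,0)$. Over compact sets, its normal rates are $-2a+O(1)$.

So for large $a$, and then small $\delta$, the field $G$ realizes $(K\times S^1,(F,0),\varepsilon)$ on a manifold $\mathcal M_0$. We may use the equivariant map $\pi=(\pi_Q(\operatorname{Re}x),\phi)$, where $\pi_Q$ comes from Step 1. By local maximality, $\mathcal M_0$ is invariant under the rotations.

Now drive all variables with the same real signal:
$$\dot Z_n=\mathrm i\Omega nZ_n+2\operatorname{Re}\sum_kG_k(Z).\tag{11}$$
Along (11), equivariance gives $\frac d{dt}G_k=\mathrm i\Omega kG_k+O(1)$. Hence the near-identity substitution
$$\tilde Z_n=Z_n-\sum_{k\ne n}\frac{G_k(Z)}{\mathrm i\Omega(k-n)}+\sum_k\frac{\overline{G_k(Z)}}{\mathrm i\Omega(k+n)}$$
turns (11) into
$$\dot{\tilde Z}_n=\mathrm i\Omega n\tilde Z_n+G_n(\tilde Z)+O(1/\Omega),$$
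with the error bounded in $C^1$ on compact sets. Let $\Psi^\Omega$ be its flow. Near $\mathcal M_0$, the maps $\mathcal T_{-\Omega s}\Psi^\Omega_s$ converge in $C^1$ to the flow of $G$, uniformly for $s\in[0,1]$.

Take $\Omega\in2\pi\mathbb N$ large. By Lemma 1(i), $\Psi_1^\Omega$ has a normally attracting manifold $\mathcal M_\Omega$ near $\mathcal M_0$. Each $\Psi_s^\Omega\mathcal M_\Omega$ is also invariant under $\Psi_1^\Omega$ and close to $\mathcal M_0$. By local maximality, $\mathcal M_\Omega$ is invariant under the flow. The map $\pi$ sends the rotation term exactly to $(0,\Omega)$. Therefore (11) realizes $(K\times S^1,(F,\Omega),\varepsilon)$.

As a real system, (11) is linear with one scalar quadratic feedback. Its linear pair is controllable, since the eigenvalues $\pm\mathrm i\Omega n$ are distinct and the input reaches each mode.

**Step 3: an equation on a sphere.** From now on, the *target* is the triple in (i) or (ii), and $m$ is the real dimension of the system just obtained. Let $J$ be the identity plus the Laplacian of the path $1,2,\dots,m$. The target is realized by a system
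$$\dot x=-Jx-\sum_{j=1}^pq_j(x)\mathbf 1_j,\qquad\deg q_j\le2.\tag{12}$$
In case (ii) this is immediate with $p=m$. In case (i) we may take $p=1$. Indeed, $(-J,\mathbf 1_1)$ is controllable, and by the controller canonical form any two controllable single-input pairs of equal dimension differ by a change of basis and a linear feedback.

Put $y=\mathbf 1+sx$ and $u_j(y)=s\,q_j((y-\mathbf 1)/s)$. Since $J\mathbf 1=\mathbf 1$, the system
$$\dot y=\mathbf 1-Jy-\sum_ju_jy_j\mathbf 1_j\tag{13}$$
is an $O(s)$ perturbation of (12) in the coordinates $x$. Fix a small $s$, so that (13) realizes the target in $\{y>0\}$.

Set $y_0=1$. The functions $y_a^2$ and $(y_a+y_b)^2$ span the polynomials of degree at most two. Add fast variables with
$$\dot y_{ab}=\nu(y_a+y_b-y_{ab}),\qquad0\le a<b\le m,\tag{14}$$
and let $\mathcal A$ consist of $0,\dots,m$ and the pairs $ab$. By Lemma 1(ii), for large $\nu$ the target is realized by (13)–(14) with feedbacks of the form $u_j=\sum_{a\in\mathcal A}c_{ja}y_a^2$.

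Define a symmetric matrix $B$ on $\mathcal A$. Its block on $1,\dots,m$ is $J$, and its other nonzero entries are, up to symmetry,
$$B_{0,a}=-\delta\ \ (1\le a\le m),\qquad B_{ab,ab}=\nu,\qquad B_{ab,c}=-\nu\delta\ \ (c\in\{a,b\}\setminus\{0\}),\qquad B_{0b,0}=-\nu\delta^2 .$$
Put $z_a=\delta y_az_0$ for $1\le a\le m$, and $z_{ab}=\delta^2y_{ab}z_0$. Let $C_{ja}$ be $c_{ja}$ divided by $1$, $\delta^2$ or $\delta^4$, according as $a$ is $0$, another single index, or a pair. Consider
$$\dot z=-(I-zz^T)\Big(B+\sum_{j=1}^p\Big(\sum_{a\in\mathcal A}C_{ja}z_a^2\Big)E_j\Big)z,\qquad|z|=1.\tag{15}$$
In the coordinates $y$, this is an $O(\delta^2)$ perturbation of (13)–(14). So for small $\delta$ it realizes the target in $\{z>0\}$. Taking $\nu,\delta$ rational and rescaling time, we may assume that the off-diagonal entries of $B$ are nonpositive integers.

**Step 4: the graph.** Fix $\Gamma>\max|C_{ja}|$, and define the constants
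$$\theta_{ja}=1-\frac{C_{ja}}\Gamma\in(0,2),\qquad \varrho=\frac{2\lambda}{1+2\lambda},$$
$$s_j=1+\sum_a\big(3-(1-\varrho)\theta_{ja}\big),\qquad \chi_j=\frac{\alpha\varrho(1-\varrho)^3}{12p\,s_j^2}.$$
Let $M\to\infty$ through the integers. Implied constants below do not depend on $M$. Put
$$\ell=\lfloor\sqrt M\rfloor,\qquad\zeta=\frac{3/2}{2^{\ell+1}-2^{-\ell-1}},\qquad\eta_j=\frac{\Gamma\zeta M^4}{4\chi_j}.$$
Note that $\zeta$ decays faster than every power of $M$.

The graph has *hubs* $h_1,\dots,h_p$, *centers* $o_a$ for $a\in\mathcal A$, and the following further nodes.

- **(a)** Each $o_a$ has $pM+Y_a$ pendant nodes.
- **(b)** For each $(j,a)$, there are $3M$ nodes adjacent to both $h_j$ and $o_a$. Of these, $\lfloor\theta_{ja}M\rfloor$ have no other edges and are called *open*. The rest are joined into a clique.
- **(c)** For each $j$, there is a clique of $M$ nodes, all adjacent to $h_j$. One of them, $v_j$, is also adjacent to $o_j$. A *sensor* $k_j$ is adjacent to $v_j$ and $h_j$.
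- **(d)** Distinct centers $o_a,o_b$ are joined by $-B_{ab}$ paths with $\ell$ interior nodes each. All interior nodes are adjacent to $h_1$.
- **(e)** Each $o_a$ is adjacent to the roots of a forest, all of whose nodes are adjacent to $h_1$.

The bounded integers $Y_a$ and the forests are chosen below. The $2p$ controllers are the hubs, with a large gain $d$, and the sensors, with gains $\eta_j/\mathcal R_{k_j}(0)$.

Let $H$ be $L+\sum_j\eta_jE_{k_j}-\frac12I$ with the hub rows and columns deleted. Every node in (a)–(e) has an edge to a hub or a center, so the block of $H$ on these nodes is at least $\frac12I$.

For $z\in\mathbb R^{\mathcal A}$, let $\Phi z$ be the vector that equals $z$ on the centers and satisfies $H\Phi z=0$ elsewhere. The Schur complement $\Sigma=\Phi^TH\Phi$ is given by
$$(\Sigma z)_a=-\tfrac12z_a+\sum_{i\sim o_a}\big(z_a-(\Phi z)_i\big).$$
Direct solution gives the following values of $\Phi z$.

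- It equals $2z_a$ on the nodes (a) and $\frac23z_a$ on all nodes (b). Together these contribute $-Y_a$ to $\Sigma_{aa}$.
- It equals $(3+o(1))z_j/M$ at $v_j$ and $(2+o(1))z_j/M$ at $k_j$.
- On a path (d), it solves $x_{i-1}+x_{i+1}=\frac52x_i$, whose solutions are spanned by $2^{\pm i}$. Each path contributes exactly $-\zeta$ to $\Sigma_{ab}$.

Thus $\Sigma_{ab}=\zeta B_{ab}$ for $a\ne b$. Parts (c) and (d) contribute $O(1)$ to the diagonal.

We tune the diagonal with the forests. Call the contribution of a forest to $\Sigma_{aa}$ its *load*. Loads add, and joining a forest of load $x$ under a new root gives the load
$$\vartheta(x)=1-\frac1{x+3/2}.$$
A single node has load $1/3$. A star with $(3^{j+1}-9)/2$ leaves has load $1-2\cdot3^{-j}$. Use each of these stars at most twice for $j=1,\dots,5$, and add triples of single nodes. This produces every multiple of $3^{-5}$ in $[10,12]$.

The interval $\vartheta([11,12])\subset(0,1)$ has length greater than $3^{-5}$. So every $x\in[11,12]$ is such a multiple plus $\vartheta(\tilde x)$, for some $\tilde x\in[11,12]$. Also $|\vartheta'|<1/100$ on $[10,\infty)$. Iterating $\ell$ times approximates $x$ within $100^{-\ell}$ by the load of a forest with $O(\ell)$ nodes and $O(1)$ roots.

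Choose $Y_a$ so that the required load lies in $[11,12]$. Then $N=O(M)$ and
$$\Sigma=\zeta\Big(B+\Gamma\sum_{j=1}^pE_j\Big)+O(\zeta^2).\tag{16}$$

Parts (c)–(e) meet the centers in $O(1)$ edges, so $\Phi z$ has norm $O(|z|)$ on them. Hence $\Phi^T\Phi=\mathfrak mI+O(1)$, where $\mathfrak m=16pM/3$. The isometry $U=\Phi(\Phi^T\Phi)^{-1/2}$ satisfies $\|HU\|=O(\zeta)$ and
$$U^THU=\frac\zeta{\mathfrak m}\Big(B+\Gamma\sum_jE_j+o(1)\Big),\qquad U^TE_{k_j}U=\frac4{\mathfrak mM^2}\big(E_j+o(1)\big).\tag{17}$$

**Step 5: what the sensors measure.** For $|z|\le1$, let $w=(Uz)^2$, extended by zero to the hubs, and let $\rho(z)=\mathcal R(w)$. In $C^1$ with respect to $z$:

- $w_i=O(1/M)$ at every node;
- $w_i=O(M^{-3})$ at $v_j$ and $k_j$;
- $w_i=(z_a^2+o(1))/(12pM)$ at the open neighbors of $o_a$.

Call the hubs, centers and clique members *heavy*. They have degree at least $M$, so (5) gives $1-\rho_i=O(1/M)$ there. Every node has a heavy neighbor, so all $\rho_i$ are bounded below by a positive constant.

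Open nodes and sensors have exactly two neighbors, both heavy, so $\rho_i\to\varrho$ there. It follows that $(A\rho)_{h_j}\sim s_jM$ and $1-\rho_{h_j}\sim1/(\lambda s_jM)$.

Let a prime denote the derivative in a unit direction of $z$. Equation (4) reads
$$\rho_i'=g_i\sum_{l\sim i}\rho_l'-b_iw_i',\qquad g_i\sim\lambda(1-\rho_i)^2,\quad b_i\sim\alpha\rho_i^2(1-\rho_i),$$
uniformly in $i$ and $z$. By (5), all $\rho_i'=O(1/M)$. Substituting this back gives $\rho_i'=O(M^{-2})$ at heavy nodes. A second substitution gives $\rho'_{v_j}=O(M^{-3})$ and, at the open neighbors of $o_a$,
$$\rho_i'=-\frac{\alpha\varrho^2(1-\varrho)}{12pM}\big((z_a^2)'+o(1)\big).\tag{18}$$

In the sum over the neighbors of $h_j$, the heavy nodes contribute $O(1/M)$. The other non-open nodes contribute $O(\ell/M)$. Therefore
$$\rho'_{h_j}=-\frac{\alpha\varrho^2(1-\varrho)}{12p\lambda s_j^2M^2}\Big(\sum_a\theta_{ja}(z_a^2)'+o(1)\Big),\qquad\rho'_{k_j}=g_{k_j}\rho'_{h_j}+O(M^{-3}).$$
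Integrating from $z=0$ gives, in $C^1$,
$$\frac{\rho_{k_j}(z)}{\mathcal R_{k_j}(0)}-1=-\frac{\chi_j}{M^2}\Big(\sum_a\theta_{ja}z_a^2+o(1)\Big).\tag{19}$$
The clique edges in (b) leave $\Phi$ unchanged but saturate the infection. This is what lets us choose $\theta_{ja}$ independently of $B$.

**Step 6: the grounded network.** First hold the hub errors at zero. The remaining errors then satisfy $\dot e=-(H+\frac12I+V(\rho))e$, where
$$V(\rho)=\sum_j\eta_j\Big(\frac{\rho_{k_j}}{\mathcal R_{k_j}(0)}-1\Big)E_{k_j}.$$
For $|z|=1$ we have $\Gamma(1-\sum_a\theta_{ja}z_a^2)=\sum_aC_{ja}z_a^2$. So (17), (19) and the choice of $\eta_j$ give, in $C^1$,
$$U^T\big(H+V(\rho(z))\big)U=\frac\zeta{\mathfrak m}\Big(B+\sum_j\Big(\sum_aC_{ja}z_a^2\Big)E_j+o(1)\Big).\tag{20}$$

Put $\Pi=I-UU^T$, $H_0=\Pi H\Pi$ and $W=H-H_0+V(\rho)$. Then $\|H-H_0\|=O(\zeta)$. By interlacing, $H$ has at most $|\mathcal A|$ eigenvalues below $1/2$. Since $H_0U=0$, it follows that $H_0\ge\frac14I$ on the range of $\Pi$.

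Use the coordinates
$$e/|U^Te|=Uz+y,\quad y=\Pi y,\qquad \xi=\log\rho-\log\rho(z).$$
With $w=(Uz+y)^2/(1+|y|^2)$, the directional system is
$$\begin{aligned}
\dot z&=-(I-zz^T)U^TW(Uz+y),\\
\dot y&=-H_0y-\Pi W(Uz+y)+\big(z^TU^TW(Uz+y)\big)y,\\
\dot\xi_i&=-1+\lambda(1-\alpha w_i\rho_i)(1-\rho_i)(A\rho)_i/\rho_i-D_z\log\rho_i(z)\,\dot z .
\end{aligned}$$

Suppose first that $W$ is replaced by zero. Then $(y,\xi)=0$ consists of equilibria. There, $D_\xi\dot\xi=P-I-\operatorname{diag}\kappa_i$ has logarithmic $\infty$-norm $-\min\kappa_i$, which is bounded away from zero. Also, $D_y\dot\xi=O(M^{-1/2})$ as a map from $|\cdot|$ to $\|\cdot\|_\infty$. So in the norm $|y|+\|\xi\|_\infty$, the transverse Jacobian has logarithmic norm at most $-2\gamma$, with $\gamma>0$ independent of $M$.

Near this manifold, the first and second derivatives of the field with $W=0$ are $M^{O(1)}$. For $\log\rho(z)$, this follows by differentiating (4): the inverse matrix is bounded in the $\infty$-norm, and $1/(1-\rho_i)\le1+\lambda N$. The terms containing $W$ are $\zeta M^{O(1)}$ in $C^1$.

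Hence Lemma 2 applies with $r=\zeta^{2/3}$ and $\delta=\zeta^{1/2}$. It gives an invariant graph $(y,\xi)=h(z)$ with $\|h\|_{C^1}=O(\zeta^{1/2})$. On this graph, in $C^1$,
$$\dot z=-(I-zz^T)U^T\big(H+V(\rho(z))\big)Uz+O\big(\zeta^{3/2}M^{O(1)}\big).$$
By (20), $\mathfrak m/\zeta$ times this field converges in $C^1$ to (15). By Lemmas 1(i) and 2, the grounded network realizes the target for large $M$.

Its realizing manifold has three further properties.

- The center errors $\mathfrak m^{-1/2}(z_a+o(1))$ are positive.
- The decay rate of $|e|$ is $\frac12+o(1)$.
- The projection to $\rho$ is an embedding. This follows from (18), since $z\mapsto z^2$ embeds the positive part of the sphere.

Fix such an $M$, large enough that $(1-\alpha)\lambda r(A)>1$.

**Step 7: finite hub gain.** Return to (1)–(2). Let $\tilde e$ be the non-hub part of $e$, and put $x_j=e_{h_j}/|\tilde e|$. Then
$$d^{-1}\dot x_j=-\rho_{h_j}x_j+O(1/d),$$
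while the equations for $\tilde e/|\tilde e|$ and $\rho$ do not contain $d$. The reduced system at $x=0$ is that of Step 6. By Lemma 1(ii), the directional system realizes the target on a manifold $\mathcal M$ for large $d$, and the three properties persist.

To prove $e>0$ on $\mathcal M$, consider a bounded entire solution $\hat e=e/|\tilde e|$ on it. It satisfies
$$\dot{\hat e}=-\big(L+\operatorname{diag}(d_i\rho_i)-a(t)I\big)\hat e,\qquad a(t)\le3/5 .$$
For large $d$, the block of $L+\operatorname{diag}(d_i\rho_i)$ on all non-center nodes is at least $\frac34I$. So the non-center equations have an exponentially decaying propagator with nonnegative entries. Their forcing by the centers is nonnegative. Variation of constants from $-\infty$ gives $\hat e\ge0$, and connectedness gives $\hat e>0$.

Finally, by Step 6, $L$ with the hubs deleted is at least $(\frac12-o(1))I$. By (3), along every solution the $\rho_{h_j}$ eventually exceed one fixed positive constant. Hence, for large $d$, $L+\operatorname{diag}(d_i\rho_i)\ge\frac25I$ eventually along every solution. This gives $|e(t)|=O(\mathrm e^{-2t/5})$. ∎

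## 4. Illustrative Examples

The examples are deduced from Theorem 2 and hold for every $\alpha\in(0,1)$ and $\lambda>0$.

**Example 1 (coexisting epidemic cycles).** Let $K$ consist of $n$ points. Theorem 2(i) gives a synchronizing network with two controllers and $n$ distinct stable periodic epidemics. With more controllers, Theorem 2(ii) gives $n$ distinct stable endemic equilibria.

**Example 2 (a chaotic epidemic).** Let $F$ be the suspension of the torus automorphism $T=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. For small $\varepsilon$, the flow on $\mathcal M\cong K\times S^1$ has the global cross-section $\mathbb T^2\times S^1$. Its return map is homotopic to $T\times\mathrm{id}$.

By Manning's theorem [18], the entropy of a continuous map of a closed manifold is at least the logarithm of its spectral radius on first homology. The return map therefore has entropy at least $\log\frac{3+\sqrt5}2$. So with two controllers, the infection probabilities have positive topological entropy on an attracting manifold, while all behaviors converge exponentially to one constant.

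**Remark 3.** These networks satisfy the hypotheses of Theorem 3 of [6]. In the notation there, $f=0$ is QUAD with $P=1$ and $\Delta=\eta$, and the matrix condition reduces to $-\lambda_2I-D<0$. Yet in Theorem 2(i), $\mathcal M$ contains no equilibrium and embeds in $\rho$-space, so $\rho(t)$ fails to converge on an open set of initial data. The asserted global stability of the endemic equilibrium is therefore false in general. Its proof uses an equilibrium identity in which the inhibition factor still depends on time.

**Remark 4.** Suppose that (9) holds, that $\lambda r(A)>1$, and that the errors have one sign. Without a controller, $w\to\mathbf 1/N$, and the epidemic converges by (3). With one controller it converges by Theorem 1. So in this range, two is exactly the least number of controllers that permits a nonconvergent epidemic.

## 5. Conclusions

When inhibition depends on shares of the error, the direction of a vanishing error keeps acting on the epidemic. Under (9), one controller leads all one-signed errors to the same endemic state, on every supercritical graph and at every gain. Two controllers suffice to approximate any flow on a closed manifold, multiplied by a rotation.

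Theorem 2 is an existence result. Its graphs are large, the hub and sensor gains are very unequal, and the realized motion is slow and of small amplitude. We have not determined whether (9) or the sign condition can be dropped from Theorem 1, or whether the rotation can be removed with only two controllers.
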